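\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\eCMI}{\mathrm{eCMI}}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vote}{Vote}

\begin{document}
\title{The Information Cost of Optimal Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-theoretic bounds control the risk of a learning machine by how much its hypothesis reveals about the training set. We ask whether they can certify the minimax excess risk of binary classification, which is of order $\sqrt{\tau d/m}+d/m$ for $m$ examples, VC dimension $d$ and noise level $\tau$. We give three answers. First, every class has a learning machine with conditional mutual information (CMI) $O(d)$ whose information bound attains this rate at all noise levels above $(d/m)\,\mathrm{polylog}(m/d)$. It outputs a majority of three concepts and does not need to know $\tau$. Second, if information is measured on predictions only, then $O(d)$ information certifies the optimal rate at every noise level, again with a bounded number of concepts. Such a certificate was previously known for $\tau=0$. Third, the difference between these two statements is unavoidable for small ensembles. There are classes of VC dimension at most $d$ on which every machine that combines at most $2^{cd}$ concepts, and has noise-free risk $O(1/m)$, has CMI tending to infinity. The noise-free case with unrestricted outputs remains open.
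\end{abstract}

\section{Introduction}
We study binary classification in the framework of Alabdulmohsin \cite{source}. A \emph{learning machine} $\LL$ receives a training set $S_m$ of $m$ i.i.d.\ labeled examples and returns a classifier $H$, possibly at random. Its true risk $R(\LL)$ is the probability that $H$ errs on a fresh example. Its empirical risk $R_{emp}(\LL)$ is the expected fraction of $S_m$ on which $H$ errs.

The machine competes with a class $\F$ of VC dimension $d$. Let $R^\star$ be the infimum of the risks of the members of $\F$. For $m\ge d\ge2$ and $\tau\le 1/2$, the best guarantee on $R(\LL)-R^\star$ over distributions with $R^\star\le\tau$ is of order
\begin{equation}\label{eq:rate}
\sqrt{\frac{\tau d}{m}}+\frac dm .
\end{equation}
The lower bound is classical \cite{dgl}. The upper bound is due to \cite{hlw} for $\tau=0$, to \cite{hlz} for all but very small $\tau$, and to \cite{mqz} in general. \emph{Proper} machines, which must output a member of $\F$, lose a logarithmic factor on some classes \cite{hlz}.

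The proposal of \cite{source} is to obtain learning guarantees from a measure of information instead of from uniform convergence. Its measure, the \emph{learning capacity}, is the largest total variation distance between the joint law of $H$ and a random training example and the product of their marginals. Later work used the mutual information between $H$ and $S_m$ \cite{rz,xr}, which can be unbounded even for thresholds \cite{bassily,lm}. Steinke and Zakynthinou \cite{sz} removed this defect by introducing \emph{conditional mutual information} (CMI). A basic test of this line of work is whether it can recover \eqref{eq:rate}.

Every class has an empirical risk minimizer with CMI $O(d\log m)$ \cite{sz}, and the logarithm persists in the fast-rate bounds of \cite{gsz}. Steinke and Zakynthinou conjectured that $O(d)$ suffices \cite{szopen}. Haghifam et al.\ \cite{hdmr} refuted this for proper machines in the noise-free case, by observing that such machines cannot attain the rate $d/m$ at all. Recently, Hanneke and Wang \cite{hw} obtained $O(d)$ in the noise-free case for the smaller \emph{evaluated} CMI (eCMI), which sees only the predictions of $H$. They leave the full CMI open.

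This paper proves the following.
\begin{enumerate}
\item Full CMI $O(d)$ certifies \eqref{eq:rate} with $\tau=R^\star$, up to an additive $O((d/m)\log^3(2m/d))$. The machine outputs a majority of three concepts (Theorem \ref{thm:cmi}).
\item Evaluated CMI $O(d)$ certifies \eqref{eq:rate} for every given $\tau$, with no extra term. The machine combines a bounded number of concepts (Theorem \ref{thm:ecmi}).
\item At $\tau=0$, neither full CMI nor learning capacity can certify a rate $O(1/m)$ for all classes if the machine combines at most $2^{cd}$ concepts (Theorem \ref{thm:lower}). Unlike the machines in \cite{hdmr}, these machines can attain the optimal rate. The obstruction is purely one of information.
\end{enumerate}
The rates in the first two items are known. What is new is that they follow from an information bound. We do not decide whether a machine with unrestricted outputs can have full CMI $O(d)$ and risk $O(d/m)$ at $\tau=0$.

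Several ingredients come from earlier work. Breaking ties by a fixed well-ordering is from \cite{sz}, and leave-one-out bounds on CMI appear in \cite{hdmr}. Gibbs sampling from a net built on a subsample is used in \cite{df}. Multiscale priors and Gibbs distributions appear in \cite{ab,aa}. The principle that two good but distant classifiers allow an improper improvement is from \cite{hlz}, and training a voter on the errors or disagreements of earlier voters goes back to \cite{schapire,simon}. Our analysis of independent voters adapts \cite{maj3,hw}; see \cite{ahv} for votes under noise. The use of Ramsey's theorem follows \cite{almm,lm}.

Sections \ref{sec:notation} and \ref{sec:concepts} set up notation and tools. Section \ref{sec:main} contains the three theorems, and Section \ref{sec:interp} draws their consequences. Two of the proofs are in the appendices.

\section{Notation}\label{sec:notation}
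As in \cite{source}, the instance space $\X$ is countable. The class $\F\subseteq\{0,1\}^\X$ is nonempty and has VC dimension at most $d$, where $d\ge1$. Its members are called \emph{concepts}. Information and entropy $\Ent$ are in nats. The letter $C$ denotes an absolute constant that may change from line to line.

A sample $S$ is a finite sequence of examples, which we identify with its set of indices. Deleting example $i$ gives $S-i$. For $A\subseteq S$, we write $h|_A$ for the predictions of $h$ on $A$, $e_A(h)$ for its number of errors there, and $\dist_A(h,h')$ for the number of examples of $A$ on which $h$ and $h'$ differ. A \emph{rate-$p$ subsample} keeps each index independently with probability $p$. Put
\begin{equation*}
\psi(n)=d\,\big(1+\ln(1+n/d)\big),
\end{equation*}
an increasing concave function. By the Sauer--Shelah lemma, $\F$ labels $n$ instances in at most $e^{\psi(n)}$ ways. Applying a fixed Boolean function to $c$ concepts gives a class with at most $e^{c\psi(n)}$ labelings, and hence with VC dimension at most $Cd$ when $c$ is bounded.

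Every class $\G$ carries a fixed well-ordering. Its \emph{representatives} on $S$ are the first members of $\G$ that realize each achievable labeling of $S$. They form a finite set $\Omega(S)$.

\begin{definition}[Ensemble]
A classifier $h$ is a \emph{$k$-ensemble} if there are $f_1,\dots,f_k\in\F$ such that $h(x)=f_1(x)$ whenever $f_1(x)=\dots=f_k(x)$.
\end{definition}

Weighted votes and nested majorities of $k$ concepts are $k$-ensembles.

\section{Fundamental Concepts}\label{sec:concepts}
\subsection{Conditional Information and Risk}
\begin{definition}[CMI \cite{sz}]
Let $\tilde Z=(Z_{i,0},Z_{i,1})_{i\le m}$ consist of $2m$ i.i.d.\ examples, and let $U_1,\dots,U_m$ be independent fair bits. Train $\LL$ on $S_m=(Z_{i,U_i})_{i\le m}$, and call the remaining examples \emph{ghosts}. Define
\begin{equation*}
\CMI(\LL)=I(H;U\,|\,\tilde Z),\qquad \eCMI(\LL)=I(H|_{\tilde Z};U\,|\,\tilde Z).
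\end{equation*}
\end{definition}

We use the following variant of the risk bounds of \cite{sz}.

\begin{lemma}\label{lem:risk}
Let $R$ and $R_{emp}$ be the true and empirical risks of $\LL$ for any loss $L_H(z)\in[0,1]$, and let $I=\CMI(\LL)$. Then
\begin{equation}\label{eq:risk}
m\,(R-R_{emp})^2\le 2I\,(R+R_{emp}),
\end{equation}
and consequently
\begin{equation}\label{eq:cert}
R\le R_{emp}+2\sqrt{R_{emp}\,I/m}+2I/m .
\end{equation}
For the classification loss, one may take $I=\eCMI(\LL)$.
\end{lemma}
\begin{proof}
Let $\Delta_i=L_H(Z_{i,0})-L_H(Z_{i,1})$ and $\mu_i=\E[(-1)^{U_i}\,|\,H,\tilde Z]$. Then $m(R_{emp}-R)=\sum_i\E\mu_i\Delta_i$. Pinsker's inequality and the independence of the bits give $\sum_i\E\mu_i^2\le2\sum_iI(H;U_i|\tilde Z)\le2I$. Also $\sum_i\E\Delta_i^2\le m(R+R_{emp})$. The Cauchy--Schwarz inequality yields \eqref{eq:risk}, and solving for $R$ yields \eqref{eq:cert}. For the classification loss, condition on $H|_{\tilde Z}$ in place of $H$.
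\end{proof}

We call the right side of \eqref{eq:cert}, for the classification loss, the \emph{CMI certificate} or the \emph{eCMI certificate} of $\LL$.

\subsection{Sensitivity}
Let $\D(P,P')=\sum_w(\sqrt{P(w)}-\sqrt{P'(w)})^2$ be the squared Hellinger distance. It is jointly convex, it obeys the data-processing inequality, and its square root is a metric. If $P'\propto Pe^{f}$ and $f$ takes values in an interval of length $\delta$, then Hoeffding's lemma gives
\begin{equation}\label{eq:tilt}
\D(P,P')\le \mathrm{KL}(P\,\|\,P')\le\delta^2/8 .
\end{equation}

\begin{definition}[Sensitivity]
If a procedure has output law $P_S$ on input $S$, its \emph{sensitivity} is $\sigma(S)=\sum_{i\in S}\D(P_S,P_{S-i})$.
\end{definition}

\begin{example}
If all but $k$ examples can each be deleted without affecting the output, as with the support vectors of an SVM, then $\sigma(S)\le2k$.
\end{example}

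\begin{lemma}\label{lem:sens}
\emph{(i)} For fixed $\tilde Z$, the output $W$ of a procedure run on $S_m$ satisfies $I(W;U)\le4\,\E_U\sigma(S_m)$.

\emph{(ii)} If a first stage has sensitivity $\sigma_1(S)$ and output $a$, and a second stage has sensitivity $\sigma_2(S\,|\,a)$ for fixed $a$, then their composition has sensitivity at most $2\sigma_1(S)+2\,\E_a\sigma_2(S\,|\,a)$. Here $a$ is drawn on input $S$.
\end{lemma}
\begin{proof}
(i) Independence of the bits gives $I(W;U)\le\sum_iI(W;U_i|U_{-i})$. Fix $U_{-i}$. Let $P_0,P_1$ be the two possible laws of $W$, and let $P$ be its law when example $i$ is deleted. Bounding KL by $\chi^2$, the information about $U_i$ is at most
\begin{equation*}
\sum_w\frac{(P_0(w)-P_1(w))^2}{2(P_0(w)+P_1(w))}\le\D(P_0,P_1)\le2\D(P_0,P)+2\D(P_1,P).
\end{equation*}
Average over $U_{-i}$ and sum over $i$.

(ii) Apply the triangle inequality through the joint law that runs the first stage on $S$ and the second on $S-i$.
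\end{proof}

\subsection{Hidden Subsamples}
A procedure may depend on a small random subsample in an arbitrary way. The next lemma shows that the resulting sensitivity is at most of the order of the information revealed about the subsample, \emph{divided} by $\ln(1/p)$. This division will cancel the logarithm in $\psi$.

\begin{lemma}\label{lem:hidden}
Suppose a procedure attaches independent random marks $\xi_i$ to its examples and then outputs $W\sim P_{S,\xi}$. Let $T$ be a rate-$p$ subsample, $p\le1/2$, in which membership of $i$ is determined by $\xi_i$. For fixed $S$,
\begin{equation*}
\sigma(S)\le\frac{16\,I(W;T)}{\ln(1/p)}+4\,\E\sum_{i\notin T}\D(P_{S,\xi},P_{S-i,\xi}).
\end{equation*}
\end{lemma}
\begin{proof}
Let $P^i$ be the law of $W$ given $i\notin T$. Since $P_{S-i,\xi}$ does not depend on $\xi_i$, convexity gives
\begin{equation*}
\D(P^i,P_{S-i})\le2\,\E\big[\1\{i\notin T\}\,\D(P_{S,\xi},P_{S-i,\xi})\big].
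\end{equation*}
Let $a=\PP(i\in T\,|\,W)$. The density of $P^i$ with respect to $P_S$ is $(1-a)/(1-p)$, so $\D(P_S,P^i)\le4\,\E(a-p)^2$. With $x_t=p+t(a-p)$, Taylor's formula for the binary KL divergence reads
\begin{equation*}
\mathrm{kl}(a\|p)=(a-p)^2\int_0^1\frac{1-t}{x_t(1-x_t)}\,dt .
\end{equation*}
As $x_t(1-x_t)\le\min\{1/4,\,p+t\}$, the integral is at least $\max\{2,\ln(1/p)-1\}\ge\frac12\ln(1/p)$. Therefore $\D(P_S,P^i)\le8I(W;\1\{i\in T\})/\ln(1/p)$. These informations sum to at most $I(W;T)$ by independence. The triangle inequality completes the proof.
\end{proof}

We also need the standard double-sampling bound, in expectation.

\begin{lemma}\label{lem:net}
Let $\G$ have at most $e^{c\psi(n)}$ labelings of any $n$ instances. Let $T$ be a rate-$p$ subsample of $A$, with $p\le1/2$. For any $h,h'\in\G$, which may depend on $T$,
\begin{align*}
\E\,e_A(h)&\le(3/p)\,\big(\E\,e_T(h)+c\,\psi(2p|A|)\big),\\
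\E\dist_A(h,h')&\le(3/p)\,\big(\E\dist_T(h,h')+2c\,\psi(2p|A|)\big).
\end{align*}
\end{lemma}
\begin{proof}
Let $B$ range over the error sets, respectively the disagreement sets, in $A$. Generate $T$ as a rate-$\frac12$ subsample of a rate-$2p$ subsample $T'$. Since $\E[\,|B\cap T'|\mid T\,]\ge p|B|$,
\begin{equation*}
\E\max_B\big(p|B|-3|B\cap T|\big)\le\E\max_B\big(|B\cap T'|-3|B\cap T|\big).
\end{equation*}
Given $T'$, each expression in the last maximum is a sum $Y$ of independent variables uniform on $\{1,-2\}$, and so $\E(3/2)^Y\le1$. If there are $N$ distinct sets $B\cap T'$, the expected maximum is thus at most $\ln N/\ln(3/2)\le3\ln N$. Apply Jensen's inequality to $\psi(|T'|)$.
\end{proof}

\subsection{Layered Gibbs Distributions}
\begin{definition}[Layered Gibbs Distribution]\label{def:gibbs}
Fix a class $\G$, sets $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_r=S$, and numbers $0<\beta_1\le\dots\le\beta_r\le1$. Let $\mathcal P_t$ partition $\Omega(S)$ according to the predictions on $T_t$. Set $V_r(\{h\})=e_S(h)$ and, for $A\in\mathcal P_{t-1}$,
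\begin{equation*}
V_{t-1}(A)=-\frac1{\beta_t}\ln\sum_{B\in\mathcal P_t,\;B\subseteq A}e^{-\beta_tV_t(B)} .
\end{equation*}
Starting from $A_0=\Omega(S)$, choose $A_t\in\mathcal P_t$ inside $A_{t-1}$ with probability $e^{-\beta_t(V_t(A_t)-V_{t-1}(A_{t-1}))}$. The output $H$ is the only element of $A_r$. For $r=1$ we write $\mathrm{Gibbs}(\G,\beta_1)$.
\end{definition}

\begin{lemma}\label{lem:gibbs}
Let $\G$ have VC dimension at most $d$. Let $\rho_t=\E\dist_S(H,H')$, where $H,H'$ are conditionally independent outputs given $A_{t-1}$. Then
\begin{align}
\E\,e_S(H)&\le\min_{h\in\G}e_S(h)+\sum_{t=1}^r\frac{\ln|\mathcal P_t|}{\beta_t},\label{eq:gacc}\\
\sum_{i\notin T_{r-1}}\D(P_S,P_{S-i})&\le Cd+C\sum_{t=1}^r\beta_t^2\rho_t,\label{eq:gsens}
\end{align}
where $P_{S-i}$ uses the same sets $T_1,\dots,T_{r-1}$.
\end{lemma}
\begin{proof}
We have $\E[V_t(A_t)-V_{t-1}(A_{t-1})]=\Ent(A_t|A_{t-1})/\beta_t$ and $V_0(A_0)\le\min_he_S(h)$. Summing over $t$ proves \eqref{eq:gacc}.

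For \eqref{eq:gsens}, first consider any terminal values $V_r$, and add $sf(h)$ to them, where $s\in[0,1]$ and $f$ takes values in an interval of length at most $1/\beta_r$. Let $P_s$ be the resulting law, and let $M_t=\E_s[f(H)|A_t]$. Backward induction gives $\partial_sV_t(A_t)=M_t$. With $\beta_0=0$,
\begin{equation*}
-\partial_s\ln P_s(H)=\sum_t\beta_t(M_t-M_{t-1})=\sum_t(\beta_t-\beta_{t-1})(M_r-M_{t-1}).
\end{equation*}
The last form has absolute value at most $1$, so $P_s\le eP_0$. The middle form is a sum of orthogonal terms, so
\begin{equation*}
\D(P_0,P_1)\le\int_0^1\sum_h\big(\partial_s\sqrt{P_s(h)}\big)^2ds=\frac14\int_0^1\sum_t\beta_t^2\,\E_s(M_t-M_{t-1})^2\,ds .
\end{equation*}
An expected conditional variance is a minimum of mean squared errors, so it grows by a factor of at most $e$ from $P_0$ to $P_s$. Hence
\begin{equation}\label{eq:perturb}
\D(P_0,P_1)\le\min\Big\{\sum_t\beta_t^2\,\E_0\Var_0(f|A_{t-1}),\;\;\beta_r^2\Var_0 f\Big\}.
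\end{equation}

Now fix $i\notin T_{r-1}$. An \emph{$i$-edge} is a pair of representatives whose predictions on $S$ differ only at $i$. Its endpoints lie in one cell of $\mathcal P_{r-1}$. Removing the later endpoint of every $i$-edge from $\Omega(S)$ gives $\Omega(S-i)$. Let $q_i$ be the $P_S$-probability that $H$ lies on an $i$-edge. We pass from $P_S$ to $P_{S-i}$ in three steps.
\begin{enumerate}
\item Drop the loss at $i$, which is the perturbation $f=-e_{\{i\}}$. By \eqref{eq:perturb}, these steps have total cost at most $\frac12\sum_t\beta_t^2\rho_t$ over all $i$. The $i$-edges now have mass at most $eq_i$, split equally between their endpoints.
\item Move the mass of each later endpoint to the earlier one. This costs at most $eq_i$. The result is the layered Gibbs law on $\Omega(S-i)$, except that the terminal value of each surviving endpoint is lowered by $(\ln2)/\beta_r$.
\item Restore those values. By the second bound in \eqref{eq:perturb}, this costs at most $eq_i$.
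\end{enumerate}
It remains to bound $\sum_iq_i$. All the edges together form the one-inclusion graph, which has an orientation with out-degrees at most $d$ \cite{hlw}. For $i\notin T_{r-1}$, the endpoints of an $i$-edge have probabilities within a factor $e$. Charging each edge to its tail gives $\sum_{i\notin T_{r-1}}q_i\le(1+e)d$.
\end{proof}

\section{Main Results}\label{sec:main}
We begin with a statement about a single sample. Lemma \ref{lem:gibbs} needs partitions with few cells and small diameters. We will partition concepts only by their predictions on the error set $E$ of a rough classifier $g$. This gives few cells, but says nothing about distances outside $E$. Those are controlled by the identity
\begin{equation}\label{eq:identity}
2\,e_S\big(\maj(g,h,h')\big)=e_S(h)+e_S(h')+\dist_E(h,h')-\dist_{S\setminus E}(h,h').
\end{equation}
It holds because, where $h$ and $h'$ differ, exactly one of them errs and the majority follows $g$. Thus either good concepts in a common cell are close everywhere, or some majority beats every concept by a wide margin. In the second case a crude search among majorities suffices.

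\begin{lemma}[Selection Lemma]\label{lem:select}
Let $\G$ have VC dimension at most $d$, let $\G_3$ be the class of majorities of three members of $\G$, and let $\Lambda>1$. There is a procedure with output $H\in\G_3$ such that, on every sample $S$ that $\G$ labels in at most $e^{d\Lambda}$ ways,
\begin{equation*}
\sigma(S)\le Cd,\qquad \E\,e_S(H)\le\ell+C\big(\sqrt{d\ell}+d\Lambda^3\big),
\end{equation*}
where $\ell=\min_{h\in\G}e_S(h)$.
\end{lemma}
\begin{proof}
Let $\ell_3=\min_{h\in\G_3}e_S(h)$. Since $\G\subseteq\G_3$, the gain $\Gamma=\ell-\ell_3$ is nonnegative.

\emph{Smooth estimates.} Define $\nu(S)=-\ln\sum_{h\in\Omega(S)}e^{-e_S(h)}$ for $\G$, and $\nu_3(S)$ likewise for $\G_3$. Then $\ell-d\Lambda\le\nu\le\ell$ and $\ell_3-3d\Lambda\le\nu_3\le\ell_3$. Let $q_i$ be the probability that $\mathrm{Gibbs}(\G,1)$ errs at $i$. Deleting $i$ multiplies the sum in $\nu$ by a factor between $\max\{1-q_i,\frac12\}$ and $1+(e-1)q_i$. Hence $|\nu(S)-\nu(S-i)|\le2q_i$, and \eqref{eq:gacc} gives
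\begin{equation}\label{eq:soft}
\sum_i\big(\nu(S)-\nu(S-i)\big)^2\le4(\ell+3d\Lambda).
\end{equation}
The same bound holds for $\nu_3$.

\emph{The procedure.}
\begin{enumerate}
\item Let $a=\nu+d\Lambda+d\Lambda^6$ and $x=\frac16\log_2(a/d)$. Draw an integer $j\ge\log_2\Lambda$ with probability proportional to $e^{-5|j-x|}$. Put $u=2^j$ and $\beta=u^{-3}$.
\item Let $y=6du^4-(\nu-\nu_3)$. Choose the \emph{vote branch} with probability $1/(1+e^{\beta y})$, and otherwise the \emph{layered branch}.
\item In the vote branch, output $H\sim\mathrm{Gibbs}(\G_3,\beta)$.
\item In the layered branch, draw $g\sim\mathrm{Gibbs}(\G,\beta)$ and let $E$ be its error set in $S$. Draw marks $\xi_i$ uniformly from $[0,1]$. For $1\le t\le j$, set $p_t=8^tu^{-6}$ and $T_t=\{i\in E:\xi_i\le p_t\}$. Output $H$ from the layered Gibbs distribution on $\G$ with $r=j+1$ and $\beta_t=2^{t-1}\beta$.
\end{enumerate}
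Note that $u\ge\max\{2,\Lambda\}$, $p_j=u^{-3}$ and $\beta_r=u^{-2}$. We first fix $j$ and write $\kappa=1+\ell/(du^6)$.

\emph{The vote branch.} Lemma \ref{lem:gibbs} gives $\E\,e_S(H)\le\ell-\Gamma+3du^4$. As $\rho_1\le2\,\E\,e_S(H)$, the sensitivity is at most $C\kappa d$.

\emph{The layered branch.} In the same way, drawing $g$ has sensitivity at most $C\kappa d$, and $\E|E|\le\ell+du^4\le\kappa du^6$. Expectations below include $g$ and the marks. By Jensen's inequality, $\E\psi(|T_t|)$ and $\E\psi(2p_t|E|)$ are at most $C\kappa dt$ for $1\le t\le j$. So \eqref{eq:gacc} gives
\begin{equation}\label{eq:layeracc}
\E\,e_S(H)\le\ell+\sum_{t=1}^j\frac{C\kappa dt}{2^{t-1}\beta}+d\Lambda u^2\le\ell+C\kappa du^3 .
\end{equation}
By \eqref{eq:identity}, all $h,h'\in\G$ satisfy
\begin{equation*}
\dist_S(h,h')\le2\dist_E(h,h')+e_S(h)+e_S(h')-2\ell_3 .
\end{equation*}
Two members of $A_t$ agree on $T_t$. By Lemma \ref{lem:net}, their expected distance on $E$ is at most $C\kappa dt/p_t$ for $1\le t\le j$. For $t=0$ it is at most $\E|E|$. Using \eqref{eq:layeracc},
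\begin{equation*}
\E\rho_{t+1}\le C\kappa d\,(t+1)\,8^{-t}u^6+C\kappa du^3+2\Gamma\qquad(0\le t\le j).
\end{equation*}
Since $\beta_{t+1}^2=4^tu^{-6}$ and $\sum_t\beta_t^2\le2u^{-4}$, the right side of \eqref{eq:gsens} has expectation at most $C\kappa d+C\Gamma u^{-4}$.

For fixed $g$, apply Lemma \ref{lem:hidden} to $T=\{i\in S:\xi_i\le u^{-3}\}\supseteq T_j$. Representatives with the same predictions on $E$ share a cell of $\mathcal P_j$. Given $H|_E$, the law of $H$ among them is therefore proportional to $e^{-\beta_re_S(h)}$, whatever the marks are. It follows that $I(H;T)\le\Ent(H|_E)\le\psi(|E|)$. Its average over $g$ is at most $C\kappa d\ln u$, while $\ln(1/p_j)=3\ln u$. The whole branch thus has sensitivity at most $C\kappa d+C\Gamma u^{-4}$.

\emph{The choice of branch.} By \eqref{eq:tilt} and \eqref{eq:soft}, this step has sensitivity at most $C\beta^2(\ell+d\Lambda)\le C\kappa d$. The bounds on $\nu$ and $\nu_3$ give $3du^4-\Gamma\le y$ and $\Gamma\le7du^4-y$. Because $z/(1+e^{\beta z})\le1/\beta$ for all real $z$,
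\begin{equation*}
\PP(\text{vote})\,(3du^4-\Gamma)\le u^3,\qquad\PP(\text{layered})\,\Gamma\le8du^4 .
\end{equation*}
By Lemma \ref{lem:sens}(ii), steps 2--4 together have sensitivity at most $C\kappa d$. Their expected number of errors is at most $\ell+C\kappa du^3$.

\emph{The choice of scale.} We have $\ell+d\Lambda^6\le a\le\ell+2d\Lambda^6$. Deleting one example changes $a$ by at most $2$ and leaves it at least $1$, so it changes $x$ by at most $3|\nu(S)-\nu(S-i)|/a$. By \eqref{eq:tilt} and \eqref{eq:soft}, step 1 has sensitivity at most $C$.

The value $j=\lceil x\rceil$ is admissible, so $\PP(j)\le e^{5}e^{-5|j-x|}$. Also $\kappa\le1+64^{x-j}$ and $e^5>64$. Hence $\E\kappa\le C$ and $\E[\kappa du^3]\le Cd\,8^x=C\sqrt{da}$. Averaging over $j$ proves both claims.
\end{proof}

\begin{theorem}\label{thm:cmi}
Let $\Lambda=1+\ln(1+m/d)$. For every class $\F$ of VC dimension at most $d$ there is a learning machine $\LL$, whose output is a majority of three concepts, such that for every distribution
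\begin{equation*}
\CMI(\LL)\le Cd,\qquad R_{emp}(\LL)\le R^\star+C\Big(\sqrt{\frac{R^\star d}{m}}+\frac{d\Lambda^3}{m}\Big).
\end{equation*}
The information bound also holds for every fixed $\tilde Z$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:select} to $\F$, which is allowed because $\psi(m)=d\Lambda$. Lemma \ref{lem:sens}(i) bounds the information. The risk bound follows from $\E\ell\le mR^\star$ and Jensen's inequality.
\end{proof}

The term $\Lambda^3$ comes from the number of labelings of the whole sample. To remove it, we use hidden subsamples to replace $\F$ by a short list of candidates, and select from the list. A final vote then ensures that the predictions have small entropy, so that Lemma \ref{lem:hidden} applies to them.

\begin{theorem}\label{thm:ecmi}
For every class $\F$ of VC dimension at most $d$ and every $\tau\in[0,1]$ there is a learning machine $\LL$, whose output is a $367$-ensemble, such that for every distribution with $R^\star\le\tau$
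\begin{equation*}
\eCMI(\LL)\le Cd,\qquad R_{emp}(\LL)\le R^\star+C\Big(\sqrt{\frac{\tau d}{m}}+\frac dm\Big).
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:ecmi}.
\end{proof}

One cannot replace eCMI by CMI in Theorem \ref{thm:ecmi}, even with much larger ensembles and an arbitrary function of $d$ in place of $Cd$. The following class shows this.

\begin{example}\label{ex:class}
Let an instance be a list of $2k+1$ intervals of nonnegative integers, each possibly empty or unbounded. For an integer $t\ge0$, let $f_t(x)=1$ if $t$ lies in one of the intervals of $x$, and $f_t(x)=0$ otherwise. Put $\F^{(k)}=\{f_t:t\ge0\}$. The intervals of $n$ instances cut the integers into at most $(4k+2)n+1$ pieces. Hence $\F^{(k)}$ has VC dimension at most $C\ln(2k)$.
\end{example}

Following \cite{source}, let $Z_{trn}$ be a uniformly chosen training example. The \emph{mutual affinity} $\mathcal I_{\mathcal P}(Z_{trn},H)$ is the total variation distance between the joint law of $(Z_{trn},H)$ and the product of its marginals. Its supremum over distributions is the learning capacity.

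\begin{theorem}\label{thm:lower}
For all integers $k,B\ge1$ and $J\ge5$ there is $m_0$ such that the following holds for every $m\ge m_0$. Suppose $\LL$ outputs $k$-ensembles of $\F^{(k)}$ and has $R(\LL)\le B/m$ whenever $R^\star=0$. Then, for some distribution with $R^\star=0$,
\begin{equation*}
\CMI(\LL)\ge\frac J{10},\qquad\mathcal I_{\mathcal P}(Z_{trn},H)\ge\frac J{2m}.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The hard distribution treats $t$ as a number with $J$ digits and hides a separate interval for each digit. For most digits, an accurate ensemble must find a point of the hidden interval, and doing so exposes a training example. Each digit adds to the information, while the VC dimension stays fixed.

\section{Interpreting the Results}\label{sec:interp}
\subsection{Information and Noise}
\begin{corollary}\label{cor:rates}
The CMI certificate of the machine in Theorem \ref{thm:cmi} is at most $R^\star+C\sqrt{R^\star d/m}$ whenever $R^\star\ge d\Lambda^6/m$. The eCMI certificate of the machine in Theorem \ref{thm:ecmi} is at most $R^\star+C(\sqrt{\tau d/m}+d/m)$ whenever $R^\star\le\tau$.
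\end{corollary}
\begin{proof}
Substitute into \eqref{eq:cert}. Under the square root, use $R_{emp}\le CR^\star$ in the first case and $R_{emp}\le C(\tau+d/m)$ in the second.
\end{proof}

So an information budget of order $d$ is enough as the noise level varies. Theorem \ref{thm:cmi} gives more than a bound on classification error. Since it controls the whole hypothesis, \eqref{eq:risk} holds with $I\le Cd$ for every bounded loss that is later built from $H$. This is the kind of guarantee that \cite{source} asks for.

\subsection{Predictions and Hypotheses}
\begin{corollary}\label{cor:sep}
There is $c>0$ such that, for every sufficiently large $d$, some class of VC dimension at most $d$ has the following two properties over distributions with $R^\star=0$.
\begin{enumerate}
\item Some machine that outputs $367$-ensembles has eCMI certificate at most $Cd/m$.
\item For every machine that outputs $\lfloor2^{cd}\rfloor$-ensembles, $m$ times the worst-case CMI certificate tends to infinity.
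\end{enumerate}
\end{corollary}
\begin{proof}
Take $\F^{(k)}$ with $k=\lfloor2^{cd}\rfloor$. The first claim is Corollary \ref{cor:rates} with $\tau=0$. If the worst-case CMI certificate were at most $B/m$ for infinitely many $m$, then $R(\LL)\le B/m$ and $\CMI(\LL)\le B/2$ for those $m$. This contradicts Theorem \ref{thm:lower} with $J>5B$.
\end{proof}

For instance, a majority of three empirical risk minimizers has risk $O(d/m)$ in the noise-free case \cite{maj3}. By Theorem \ref{thm:lower}, no way of randomizing it or breaking its ties keeps this risk and also gives bounded CMI on $\F^{(3)}$. The same conclusion holds, on $\F^{(15)}$, for the Majority-of-5 machine of \cite{hw} built on such base learners.

The restriction on the output matters. All labels in our hard distributions are zero, so an unrestricted machine handles them without revealing anything. Theorem \ref{thm:lower} says that a machine with bounded CMI and optimal noise-free risk for all classes must combine exponentially many concepts, or not be an ensemble at all.

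\section{Conclusions}
We tested the information-theoretic approach to learning against the exact order of the minimax risk in classification. The findings are these.
\begin{enumerate}
\item Information of order $d$ in the \emph{hypothesis} certifies the optimal rate, adaptively, whenever the best concept is expected to make at least $d\Lambda^6$ errors on the training set.
\item Information of order $d$ in the \emph{predictions} certifies the optimal rate at every prescribed noise level.
\item Without noise, there are classes on which every optimal ensemble of at most $2^{cd}$ concepts reveals an unbounded amount of information.
\end{enumerate}
All bounds hold in expectation, and we make no claim about running time. Whether unrestricted machines can achieve full CMI $O(d)$ at the optimal rate when there is little or no noise is left open.

\appendices
\section{Proof of Theorem \ref{thm:ecmi}}\label{app:ecmi}
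Let $\F'$ consist of the classifiers $\maj(g,f,v)$, where $f\in\F$ and $g,v$ are majorities of seven concepts. Let $\F''$ consist of the majorities of three members of $\F'$. A member of $\F''$ involves $45$ concepts.

\subsection{Independent Voters}
Let $\G$ be $\F$ or $\F''$. Fix a sample $S$, a subset $E\subseteq S$, a classifier $f\in\G$ and a rate $p\le1/2$. To draw a \emph{voter}, take a rate-$p$ subsample $T$ of $S$. Among the members of $\G$ that agree with $f$ on $T\cap E$, choose the first one with the fewest errors on $T$. Let $\Vote(\G,E,f)$ be the majority of seven independent voters. It depends on $f$ only through $f|_E$.

Let $\phi(z)$ be the probability that a voter errs on the example $z$. For any finite sequence $A$ of examples, put $Q(A)=\sum_{z\in A}\phi(z)^2$.

\begin{lemma}\label{lem:vote}
The classifier $v=\Vote(\G,E,f)$ satisfies:
\begin{enumerate}
\item[(i)] $\E\dist_E(v,f)\le C\psi(|E|)/p$;
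\item[(ii)] $Q(S)\le C(e_S(f)+d/p)$;
\item[(iii)] $(\E\,e_A(v)^2)^{1/2}\le6Q(A)$ and $\Ent(v|_A)\le C\psi(Q(A))$ for every fixed $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Wherever $v$ differs from $f$, so does some voter. Apply Lemma \ref{lem:net} to each voter.

(ii) Let $b=e_S(f)+d/p$, and let $A$ be the set of examples of $S$ with $\phi\ge\theta$, where $0<\theta\le1$. A voter makes at most $e_T(f)$ errors on $T$. Lemma \ref{lem:net} and the inequality $\ln(1+x)\le3x^{1/3}$ give
\begin{equation*}
\theta|A|\le3e_S(f)+C\psi(2p|A|)/p\le C\big(b+b^{2/3}|A|^{1/3}\big).
\end{equation*}
Thus $|A|\le Cb\,\theta^{-3/2}$. Integrate against $2\theta\,d\theta$.

(iii) The vote errs on $z$ with probability at most $35\phi(z)^4$, so Minkowski's inequality gives the first claim. For the second, write $Q=Q(A)$ and $\theta=d/(d+Q)$. At most $Q/\theta^2\le d(1+Q/d)^3$ examples have $\phi\ge\theta$. By counting labelings, the predictions on them have entropy at most $C\psi(Q)$. A bit with mean $x$ has entropy at most $4x^{3/4}$. So the other predictions have total entropy at most $C\sum_{\phi(z)<\theta}\phi(z)^3\le C\theta Q\le Cd$.
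\end{proof}

\subsection{The Machine}
Set
\begin{equation*}
w=\max\{500,\,(\tau(m+1)/d)^{1/4}\},\qquad\lambda=dw^4,\qquad K=dw^8 .
\end{equation*}
Steps 1, 2 and 4 below use $22$ independent subsamples of rate $p=1/w$.
\begin{enumerate}
\item Draw $g=\Vote(\F,\emptyset,\cdot)$, and let $E$ be its error set in $S$.
\item Using the same seven new subsamples for all $f\in\F$, form $v_f=\Vote(\F,E,f)$. Draw one more subsample $T^\circ$. Start a list $\K\subseteq\F'$ with $g$. If the seven subsamples together contain at most $K$ elements of $E$, extend the list as follows. For each $v_f$ that differs from $g$ on at most $K$ elements of $T^\circ$, and each representative $f'$ of $\F$ on those elements, add $\maj(g,f',v_f)$.
\item Select $F\in\F''$ by running the procedure of Lemma \ref{lem:select} on $S$ with the class $\K$.
\item With seven new subsamples, draw $v=\Vote(\F'',E,F)$. Output $H=\maj(g,F,v)$.
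\end{enumerate}
The list has at most $1+e^{2\psi(K)}$ members and VC dimension at most $Cd$. In step 3 we can therefore use $Cd$ in place of $d$, and $\Lambda=C\ln w$, on samples of any size. The output involves $7+45+7\cdot45=367$ concepts.

Let $\xi_i$ record which of the $22$ subsamples contain $i$, and let $T$ be their union. Its rate is at most $22/w\le w^{-1/2}$. Given $\xi$, the classifier $g$, the list $\K$, and the map from $F$ to $H$ depend only on the examples in $T$. Lemma \ref{lem:select} therefore gives, for the law of the triple $(g,F,H)$,
\begin{equation}\label{eq:given}
\sum_{i\notin T}\D(P_{S,\xi},P_{S-i,\xi})\le Cd .
\end{equation}

\subsection{Empirical Risk}
Let $S$ be an i.i.d.\ sample of size $n\in\{m,m+1\}$. Let $f^\star\in\F$ minimize $e_S$, with $\ell$ errors. Comparison with a binomial variable gives $\E\ell\le nR^\star\le\lambda$ and $\E\ell^2\le2\lambda^2$. Put $v^\star=v_{f^\star}$ and $Y=e_S(g)+e_S(v^\star)$. Parts (ii) and (iii) of Lemma \ref{lem:vote} give $\E Y^2\le C\lambda^2$.

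Let $A\subseteq S$ be the set on which $g$ and $v^\star$ differ. Both $|A|$ and $|E|$ are at most $Y$. Let $f'$ be the representative that agrees with $f^\star$ on $A\cap T^\circ$. If $Y\le K$, then $\maj(g,f',v^\star)\in\K$. Where this classifier errs and $f^\star$ does not, either $g$ and $v^\star$ both err, or the example is in $A$ and $f'$ errs. If $Y>K$, we can use $g\in\K$ instead. Hence
\begin{equation*}
\min_{h\in\K}e_S(h)\le\ell+\dist_E(v^\star,f^\star)+\dist_A(f',f^\star)+Y^2/K .
\end{equation*}
By Lemmas \ref{lem:vote}(i) and \ref{lem:net}, the expectation is at most $nR^\star+Cw\,\psi(C\lambda)+Cd\le nR^\star+Cdw^2$. Lemma \ref{lem:select} and Jensen's inequality then give
\begin{equation}\label{eq:F}
\E\,e_S(F)\le nR^\star+Cdw^2\le C\lambda .
\end{equation}
Finally, $e_S(H)\le e_S(F)+\dist_E(v,F)$. The last term has mean at most $Cdw^2$ by Lemma \ref{lem:vote}(i). Since $dw^2\le C(\sqrt{\tau dm}+d)$, the bound on $R_{emp}(\LL)$ follows.

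\subsection{Information}
Let $Q_g$ and $Q_v$ be the values of $Q(\tilde Z)$ for the votes in steps 1 and 4. We claim that
\begin{equation}\label{eq:Q}
\E Q_g\le C\lambda,\qquad\E Q_v\le C\lambda .
\end{equation}
The training examples contribute at most $C\lambda$, by Lemma \ref{lem:vote}(ii) and \eqref{eq:F}.

For the ghosts in $Q_v$, write $\phi_{S,g,F}$ for the function $\phi$ of step 4. Let $S'=(Z_1,\dots,Z_{m+1})$ be i.i.d., and put $\Phi_i=\phi_{S'-i,g,F}(Z_i)^2\in[0,1]$. Each $Z_i$ is a fresh example for $S'-i$. The expected contribution of the ghosts is thus at most $\E\sum_i\E_{S'-i}\Phi_i$, where the inner expectation draws $(g,F)$ on input $S'-i$.

A voter on $S'-i$ is a voter on $S'$ conditioned on its subsample missing $i$. Hence $\Phi_i\le4\phi_{S',g,F}(Z_i)^2$. Moreover, any two laws satisfy $\E_{P'}\Phi_i\le2\,\E_P\Phi_i+2\D(P,P')$. Condition on $i\notin T$, which has probability at least $1/2$, and use \eqref{eq:given}. For fixed $S'$ this gives
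\begin{align*}
\sum_i\E_{S'-i}\Phi_i&\le2\,\E_\xi\sum_{i\notin T}\Big(2\,\E_{S'}[\Phi_i\,|\,\xi]+2\D(P_{S',\xi},P_{S'-i,\xi})\Big)\\
&\le16\,\E_{S'}\sum_i\phi_{S',g,F}(Z_i)^2+Cd .
\end{align*}
Its mean is at most $C\lambda$, by Lemma \ref{lem:vote}(ii) and \eqref{eq:F} with $n=m+1$. For $Q_g$ the function $\phi$ does not depend on $(g,F)$, and the comparison of voters alone suffices. This proves \eqref{eq:Q}.

Now fix $\tilde Z$ and $U$, and let $W=H|_{\tilde Z}$. Reveal the following in order:
\begin{enumerate}
\item $g|_{\tilde Z}$;
\item the predictions of $F$ where $g$ errs on $\tilde Z$;
\item $v|_{\tilde Z}$;
\item the predictions of $F$ where $v$ errs on $\tilde Z$.
\end{enumerate}
These determine $W$, since $H$ is correct wherever $g$ and $v$ both are. The first two items determine the law of the voters of $v$. By Lemma \ref{lem:vote}(iii) and by counting labelings,
\begin{equation*}
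\Ent(W)\le C\,\E\big[\psi(Q_g)+\psi(e_{\tilde Z}(g))+\psi(Q_v)+\psi(e_{\tilde Z}(v))\big].
\end{equation*}
By Jensen's inequality, Lemma \ref{lem:vote}(iii) and \eqref{eq:Q}, the average of this over $\tilde Z$ and $U$ is at most $C\psi(C\lambda)\le Cd\ln w$.

Apply Lemma \ref{lem:hidden} to the procedure with output $W$. With \eqref{eq:given}, it gives $\sigma(S_m)\le32\,\Ent(W)/\ln w+Cd$. Lemma \ref{lem:sens}(i) now yields $\eCMI(\LL)\le Cd$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Write $[M]=\{0,\dots,M-1\}$. Let $\Theta\subseteq[M]$ have $2N+1$ elements. A \emph{random pair} from $\Theta$ is a pair $(b,b')$ of independent elements, with $b$ uniform on the $N$ smallest and $b'$ uniform on the $N$ largest. An integer $y$ is \emph{adjacent} to $b\in\Theta$ if no element of $\Theta$ lies strictly between them. Each $y$ is adjacent to at most three elements.

\begin{lemma}\label{lem:ramsey}
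For all $n,k,N\ge1$ there are $M$ and a distribution on sets $\Theta\subseteq[M]$ of size $2N+1$ with the following property. Take any randomized map from lists of pairs to $[M]^k$, and feed it $r$ independent random pairs from $\Theta$. Let $\pi_r$ be the probability that some output lies in $[\min\Theta,\max\Theta]$ and is adjacent to none of the $2r$ inputs. Then $\sum_{r=0}^n\pi_r\le1/10$.
\end{lemma}
\begin{proof}
For a given $M$, the sum is the payoff of a finite game between the map and $\Theta$. By the minimax theorem, it suffices to find one $M$ such that every randomized map admits a suitable fixed $\Theta$.

Let $L=20k(n+1)(2n+1)$. Color each set $\{c_1<\dots<c_{2n+2}\}\subseteq[M]$ by the following table. For every list of at most $n$ pairs of indices and every $s\le2n+1$, feed the map the corresponding elements. Record the expected number of outputs in $[c_s,c_{s+1}]$, rounded down to a multiple of $k/L$. The number of colors does not depend on $M$ or on the map. By Ramsey's theorem, for large $M$ there is a set $\Theta'$ of size $2N+2n+2L+3$ all of whose $(2n+2)$-subsets have the same color. Let $\Theta$ consist of its $2N+1$ smallest elements.

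Consider an entry of the table in which neither $s$ nor $s+1$ is an input index. Inside $\Theta'$ we can fix the other $2n$ elements so that $[c_s,c_{s+1}]$ has $L$ disjoint placements. The input is the same for all of them, and there are only $k$ outputs. So one placement has expected count at most $k/L$. Since colors agree, the expected count of this entry is at most $2k/L$ for every $(2n+2)$-subset of $\Theta'$.

Now take any input of at most $n$ pairs from $\Theta$. Removing the inputs splits $\Theta$ into at most $2n+1$ runs of consecutive elements. An output in $[\min\Theta,\max\Theta]$ that is adjacent to no input lies in $[c,c']$, where $c<c'$ are the first and last elements of some run. Pad the set consisting of the inputs, $c$ and $c'$ to size $2n+2$, using elements of $\Theta'\setminus\Theta$. In this set $c$ and $c'$ are consecutive, so $[c,c']$ contains an output with probability at most $2k/L$. Therefore $\sum_r\pi_r\le(n+1)(2n+1)\,2k/L=1/10$.
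\end{proof}

\emph{The distributions.} For $j=1,\dots,J$ in turn, define
\begin{equation*}
n_j=10B\,(M_1\cdots M_{j-1})^k,\qquad N_j=3kJn_j ,
\end{equation*}
and obtain $M_j$ and a distribution for $\Theta_j$ from Lemma \ref{lem:ramsey} with parameters $(10n_j,k,N_j)$. Let $m_0=\sum_jn_j$ and $D=M_1\cdots M_J$. Write each $t\in[D]$ in mixed radix as $(t_1,\dots,t_J)$, with $t_j\in[M_j]$ and $t_1$ the most significant digit. Its \emph{$j$-prefix} is $(t_1,\dots,t_{j-1})$.

Draw $\Theta_1,\dots,\Theta_J$ independently. They define the following distribution, in which every label is $0$. With probability $n_j/m$, the instance has \emph{level} $j$. To generate it, draw a random pair $(b,b')$ from $\Theta_j$ and $k$ independent uniform $j$-prefixes. For each prefix in turn, list two intervals: the integers with that prefix and $t_j\le b$, and those with that prefix and $t_j\ge b'$. The last interval is $[D,\infty)$. With the remaining probability, all intervals of the instance are empty.

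The lengths of the first two intervals determine $j$, $b$ and $b'$. The integer whose digits are the medians of the sets $\Theta_j$ lies in no interval. Hence $R^\star=0$.

\emph{Each level exposes an example.} For each output $H$, take the lexicographically first $k$-tuple of integers whose concepts witness that $H$ is a $k$-ensemble. Reduce these integers modulo $D$ and call the results the \emph{members} of $H$. They are a function of $H$.

Fix $j$. Suppose that no member has its $j$th digit in $[\min\Theta_j,\max\Theta_j]$. Consider an instance of level $j$ whose $k$ prefixes are those of the members. All $k$ witnessing concepts label it $1$, including any whose integer is at least $D$. So $H$ errs on it. These instances have total probability $10B/m$. By Markov's inequality, the supposition holds with probability at most $1/10$.

The training set has more than $10n_j$ examples of level $j$ with probability at most $1/10$. Their number is independent of $\Theta_j$. Given their pairs $(b,b')$, we can simulate the other sets $\Theta_i$, the rest of the training set, and the machine, all without knowing $\Theta_j$. This defines a randomized map from the pairs to the $j$th digits of the members, to which Lemma \ref{lem:ramsey} applies.

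Call an example of level $j$ \emph{exposed} by $H$ if its $b$ or $b'$ is adjacent in $\Theta_j$ to the $j$th digit of a member. The three bounds above show that, with probability at least $7/10$, some training example of level $j$ is exposed. Summing over $j$, we can fix $\Theta_1,\dots,\Theta_J$ so that the expected number of exposed training examples is at least $7J/10$.

\emph{Conclusion.} For this distribution, take the loss $L_H(z)=\1\{z\text{ is exposed by }H\}$. Let $x$ and $y$ be $m$ times its empirical and true risks. Then $x\ge7J/10$. At most $3k$ elements of $\Theta_j$ are adjacent to the $j$th digit of a member, so
\begin{equation*}
y\le\sum_{j=1}^Jn_j\cdot\frac{3k}{N_j}=1\le\frac x3 .
\end{equation*}
By \eqref{eq:risk},
\begin{equation*}
\CMI(\LL)\ge\frac{(x-y)^2}{2(x+y)}\ge\frac x6\ge\frac J{10}.
\end{equation*}
Mutual affinity bounds the gap between empirical and true risk for every loss with values in $[0,1]$ \cite[Theorem 1]{source}. Hence $\mathcal I_{\mathcal P}(Z_{trn},H)\ge(x-y)/m\ge J/(2m)$. \qed

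\end{document}
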